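# A Tight Lower Bound for Acc-Sinkhorn and Related Restarted Momentum Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acc-Sinkhorn, a method of Chen and Xu, adds momentum to the Sinkhorn map and restarts when a descent test fails. Whether it has a uniform accelerated rate was left open. We show that its worst-case dual gap after $k$ iterations is of order $R^2/k$, which Sinkhorn already guarantees. Here $R$ is a large bound on the cost divided by the regularization, the problem has at most $e^R$ columns, and $R\le k\le e^{R/\Gamma}$ for a constant $\Gamma$. The lower bound holds on matrices of fixed size with four columns, and for uniform marginals on $k^{O(1)}$ points. It extends to a class of Nesterov-type schemes with vanishing damping that test the extrapolated point and restart with a Sinkhorn step. Over any prescribed finite horizon, their linear rate can be $1-O(\mu_\star)$ rather than $1-\Omega(\sqrt{\mu_\star})$, where $\mu_\star$ is the local curvature. The construction uses two columns of negligible mass that repeatedly gain energy and force a restart at bounded intervals.

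## 1. Introduction

The Sinkhorn algorithm is the usual solver for entropy-regularized optimal transport. It is slow at small regularization, and momentum is a natural remedy. Momentum can be unstable, so it is often paired with a descent test and a restart. This paper determines what that combination achieves in the worst case.

Given positive probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$, a cost $C$, and $\varepsilon>0$, the problem is

$$
\min\Big\{\langle C,P\rangle+\varepsilon\sum_{i,j}P_{ij}(\log P_{ij}-1):\ P\ge0,\ P\mathbf 1=a,\ P^\top\mathbf 1=b\Big\}.
$$

Suppose $0\le C_{ij}/\varepsilon\le R$. Up to logarithms of the marginals, Sinkhorn has dual gap $O(R^2/k)$ after $k$ iterations [6]. Acceleration is possible. For uniform marginals and $k\ge R\ge1$, Scaling0 reaches gap $O(R^2/k^2)$ in $O(R\log R+k)$ iterations [2, Theorem 4.12].

Acc-Sinkhorn [4] is much faster than both methods in the reported experiments at small regularization. Chen and Xu prove global linear convergence, and local acceleration for a fixed parameter without restarts. They also give an $O(k^{-2})$ estimate with a problem-dependent constant, assuming boundedly many restarts per homotopy stage. They leave open both this assumption and the existence of a uniform accelerated rate.

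The closest negative results concern the unsafeguarded iteration $v^{k+1}=\mathcal S(2v^k-v^{k-1})$, where $\mathcal S$ is the Sinkhorn map. Ma found a cycle for it, and Lemley found small attracting cycles by computer-assisted proofs; see [8] for both. One of Lemley's examples also has a column of tiny mass. A sufficient-decrease test excludes cycles, so these results give no lower bound for Acc-Sinkhorn. Cycles are also used to prove non-acceleration of the heavy-ball method [7]. The lower bounds in [1, 5] concern general relatively smooth objectives rather than transport duals. Bao et al. [3] exhibit the opposite failure of the adaptive restart of [9], in which the test never fires.

Our starting point is that the Sinkhorn direction is not a gradient field. When two columns compete for the same rows, the losing column is pushed strongly while the winning column barely recoils. Momentum can therefore create energy. If the columns are light, the descent test does not notice until one of them takes mass from a heavy row. The resulting restart erases the momentum of the whole problem and returns the light columns to their starting region.

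We obtain three results.

1. The worst-case gap of Acc-Sinkhorn is $\Theta(R^2/k)$ for large $R$, $m\le e^R$, and $R\le k\le e^{R/\Gamma}$ (Theorems 4.1 and 4.2). The lower bound covers every method in Definition 2.1.
2. For every small curvature level and every finite horizon, there is a problem on which Sinkhorn contracts at rate $1-\mu_\star$, while these methods contract no faster than $1-O(\mu_\star)$ (Theorem 4.3). The initial gap can be arbitrarily small.
3. The bounded-restart assumption fails on every two-column problem with $\mu_\star<1/2$, unless an iterate equals the solution (Proposition 4.5).

Section 2 defines the methods. Section 3 constructs the hard instance, and Section 4 derives the rates. Appendix A analyzes the planar system behind the construction.

## 2. Sinkhorn and safeguarded momentum

### 2.1. Reduced dual and Sinkhorn map

Let $\bar C=C/\varepsilon$. For a column potential $v$, set

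$$
u_i(v)=\log a_i-\log\sum_je^{v_j-\bar C_{ij}},\qquad
P_{ij}(v)=e^{u_i(v)+v_j-\bar C_{ij}},\qquad c(v)=P(v)^\top\mathbf 1 .
$$

Up to an additive constant, the reduced dual of [4] is

$$
f(v)=\sum_ia_i\log\sum_je^{v_j-\bar C_{ij}}-\langle b,v\rangle .
$$

It is convex, with $\nabla f=c-b$ and $\nabla^2f=\operatorname{diag}(c)-P^\top\operatorname{diag}(a)^{-1}P$. We identify potentials that differ by a constant vector. Write $x^\star$ for the minimizer and $f^\star$ for the minimum. The local curvature $\mu_\star$ is the smallest nonzero eigenvalue of $\operatorname{diag}(b)^{-1}\nabla^2f(x^\star)$.

The Sinkhorn direction is $g_j(v)=\log(c_j(v)/b_j)$, and $\mathcal S(v)=v-g(v)$. It satisfies the descent estimate [4, Section 2]

$$
f(\mathcal S(v))\le f(v)-\operatorname{KL}(b\|c(v)).\tag{2.1}
$$

Since $\mathcal S(v)_j=\log b_j-\log\sum_ie^{u_i(v)-\bar C_{ij}}$, the map $\mathcal S$ preserves order and commutes with adding constants. With $\operatorname{osc}=\max-\min$, the formulas for $u$ and $\mathcal S$ also give

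$$
\operatorname{osc}(u(v)-\log a)\le\operatorname{osc}\bar C,\qquad
\operatorname{osc}(\mathcal S(v)-\log b)\le\operatorname{osc}\bar C.\tag{2.2}
$$

### 2.2. Momentum, test, and restart

Superscripts count steps since the last restart. The subscript $k$ counts all iterations, including restarts.

**Definition 2.1.** Fix $q,h>0$, $r\ge1$, and $0<\sigma\le\min\{1,h\}$. A *safeguarded momentum method* proceeds in runs. A run starts at a point $x^0$ with $p^{-1}=0$ and forms the trials

$$
p^t=\theta_tp^{t-1}-h_tg(x^t),\qquad x^{t+1}=x^t-qg(x^t)+p^t.\tag{2.3}
$$

The scalar coefficients may depend on the entire history, subject to

- (M1) $\theta_0=0$, $\ 0\le\theta_t\le1$, and $h_t+q(1-\theta_t)\ge\sigma$;
- (M2) $|h_t-h\theta_t|\le r/(t+1)$;
- (M3) $\theta_j\theta_{j+1}\cdots\theta_t\ge1/r$ whenever $r\le j\le t\le2j$.

An accepted trial becomes the next iterate. If the trial is rejected, the next iterate is $\mathcal S(x^t)$, and a new run starts there. The test is arbitrary, subject to

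- (T1) the trial is rejected if $f(x^{t+1})>f(x^t)$;
- (T2) the trial is accepted if $\langle\nabla f(x^{t+1}),x^{t+1}-x^t\rangle\le-\sigma\operatorname{KL}(b\|c(x^t))$.

By convexity, (T1) and (T2) allow the function test $f(x^{t+1})\le f(x^t)$, the gradient test $\langle\nabla f(x^{t+1}),x^{t+1}-x^t\rangle\le0$, and the sufficient-decrease test

$$
f(x^{t+1})\le f(x^t)-\sigma\operatorname{KL}(b\|c(x^t)).\tag{2.4}
$$

Nesterov extrapolation of $x-qg(x)$, with $q\le1$, is the case $h=\sigma=q$ and $h_t=q\theta_t$. Both $\theta_t=t/(t+3)$ and $\theta_t=1$ for $t\ge1$ are allowed.

A finite coefficient sequence satisfying (M1)–(M3) extends to an infinite one by setting $\theta_t=1$ and $h_t=h$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $(q,h,r,\sigma)$.

For a constant direction $g$, the steps of (2.3) are $x^{t+1}-x^t=-V_tg$, where $V_t=\theta_tV_{t-1}+h_t+q(1-\theta_t)$. With $\beta=q+h+r$,

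$$
\sigma\max\{1,t/(2r)\}\le V_t\le\beta(t+1).\tag{2.5}
$$

For the lower bound at $t\ge2r$, unroll the recurrence, keep the terms of index at least $t/2$, and apply (M3).

### 2.3. Verification for Acc-Sinkhorn

Stage $\ell=0,1,\dots$ of Acc-Sinkhorn uses $\alpha=2^{(1-\ell)/2}$ for $M_\ell=\lceil\log4/\log(1+\alpha)\rceil$ accepted steps. Each run starts with $y^0=x^0$. Writing $\alpha_t$ for the parameter at step $t$, the updates are

$$
x^{t+1}=\frac{\alpha_ty^t+\mathcal S(x^t)}{1+\alpha_t},\qquad
y^{t+1}=\frac{y^t+\alpha_tx^{t+1}-2g(x^{t+1})/\alpha_t}{1+\alpha_t}.
$$

The test is (2.4) with $\sigma=1/(1+\sqrt2)$. The state $y$ is carried across stages.

**Lemma 2.2.** *Acc-Sinkhorn is a safeguarded momentum method with $q=1$, $h=2$, and an absolute constant $r$.*

*Proof.* Put $p^t=x^{t+1}-\mathcal S(x^t)$. The first update gives

$$
p^t=\alpha_t(y^t-x^{t+1})=\frac{\alpha_t}{1+\alpha_t}\big(y^t-x^t+g(x^t)\big).
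$$

For $t\ge1$, the second gives $y^t-x^t=(p^{t-1}-2g(x^t))/(\alpha_{t-1}(1+\alpha_{t-1}))$. Hence (2.3) holds with $\theta_0=0$ and

$$
\theta_t=\frac{\alpha_t}{\alpha_{t-1}(1+\alpha_{t-1})(1+\alpha_t)},\qquad
h_t=2\theta_t-\frac{\alpha_t}{1+\alpha_t}.
$$

Condition (M1) follows from $h_t+1-\theta_t\ge1/(1+\alpha_t)\ge\sigma$.

A stage has $\Theta(1/\alpha)$ accepted steps, and all earlier stages together have $O(1/\alpha)$. Thus $\alpha_t=O(1/(t+1))$, which gives (M2). Any stage meeting steps $j-1,\dots,2j$ therefore has length $\Omega(j)$, so only $O(1)$ stages do. For $j\le t\le2j$, it follows that

$$
\theta_j\cdots\theta_t=\frac{\alpha_t}{\alpha_{j-1}}\prod_{i=j}^t\frac1{(1+\alpha_{i-1})(1+\alpha_i)}
$$

is bounded below by a positive constant. This is (M3). ∎

## 3. The hard instance

We first describe a piecewise linear field in the plane. We then realize it with two light columns and show that it controls the restarts.

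### 3.1. A planar model

Set $\Lambda=\min\{1,h/(q+h)^2\}$. For $0\le\lambda\le\Lambda$, $H>0$, and $z\in\mathbb R^2$, define

$$
\begin{aligned}
\Phi_1(z)&=\max\{0,\ \lambda(z_2-z_1),\ -\Lambda z_1\},\\
\Phi_2(z)&=\max\{0,\ \lambda(z_1-z_2),\ -\lambda z_2\},\\
G_j(z)&=\max\{1-\Phi_j(z),\ z_j-H+1\}.
\end{aligned}
$$

The model iteration is

$$
p^t=\theta_tp^{t-1}-h_tG(z^t),\qquad z^{t+1}=z^t-qG(z^t)+p^t,\qquad p^{-1}=0.\tag{3.1}
$$

One can view $z_1,z_2$ as the heights of two particles under unit gravity, between a floor at $0$ and a ceiling at $H$. The lower particle is pulled toward the upper one, which feels no reaction. The pair falls together and is separated by the floor. The particles then overtake each other many times and gain enough speed to reach the ceiling.

For $\delta>0$, let

$$
\mathcal R=\{z\in[H/2,H]^2:|z_1-z_2|\le\delta\},\qquad
\mathcal R'=\{z\in[2H/3,H-1]^2:|z_1-z_2|\le\delta/2\}.
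$$

**Lemma 3.1 (Return).** *There are $\lambda\in(0,\Lambda]$, $\delta\in(0,1)$, $H\ge6$, and an integer $T$, depending only on $(q,h,r,\sigma)$, with the following property. For all coefficients satisfying (M1)–(M3) and every $z^0\in\mathcal R$, there is $1\le\tau<T$ such that*

1. *$\max_jz_j^t\le H$ for $t<\tau$;*
2. *$\max_jz_j^\tau>H+5$ or $\max_jz_j^{\tau+1}>H+5$;*
3. *$z^t-G(z^t)\in\mathcal R'$ for $t=\tau-1$ and $t=\tau$.*

The proof is in Appendix A. Fix these constants.

The field $G$ is Lipschitz and the coefficients are bounded, so we can fix two more constants. Choose $Z$ such that $\|z^t\|_\infty\le Z-2$ for all these trajectories and all $t\le T$. Choose an irrational $\Delta\in(0,1)$ with the following property:

(P) Perturbing every evaluation of $G$ by at most $2\Delta$ moves $z^t$ and $z^t-G(z^t)$ by at most $\delta/4$, for all $t\le T$, in the maximum norm.

### 3.2. Marginals and costs

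The instance has three parameters: a slope $0<s\le1/8$, a distance $W>0$, and a large scale $L$. Its columns are $0,1,2,3$. Choose

$$
b_1,b_2\in[e^{-5L},2e^{-5L}],\qquad b_3=\tfrac12,\qquad b_0=\tfrac12-b_1-b_2 .
$$

Put $B=(4Z+6)L+W$. There are three heavy rows, and two light rows for each $\xi\in\Delta\mathbb Z\cap[0,2Z+1]$. The table gives their masses and the entries of $\bar C$.

| Row | Mass | Column 0 | Column 1 | Column 2 | Column 3 |
|---|---|---|---|---|---|
| I | $a_{\rm I}$ | $0$ | $(H+4)L$ | $(H+4)L$ | $B$ |
| II | $\frac12-s$ | $B$ | $B$ | $B$ | $0$ |
| III | $2s$ | $0$ | $B$ | $B$ | $0$ |
| $(1,\xi)$ | $a_\xi$ | $L\xi/\Lambda$ | $0$ | $L\xi/\lambda$ | $B$ |
| $(2,\xi)$ | $a_\xi$ | $L\xi/\lambda$ | $L\xi/\lambda$ | $0$ | $B$ |

Here $a_\xi\in[e^{-(4+\xi)L},2e^{-(4+\xi)L}]$. Row I has the remaining mass, $a_{\rm I}=\frac12-s-O(e^{-4L})$. The number of rows does not depend on $s$, $W$, or $L$.

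Write potentials as $v=(0,Lz_1,Lz_2,w)$. The initial point is $z=(H,H)$, $w=W$. Define

$$
\mathcal B=\{\|z\|_\infty\le Z,\ 0\le w\le W\},\qquad
\varphi(w)=s\tanh(w/2),\qquad
\nu(z)=\sum_{j=1}^2e^{L(z_j-H-4)}.
$$

**Lemma 3.2 (Realization).** *On $\mathcal B$, for $j=1,2$,*

$$
c_3=\tfrac12+\varphi(w)+O(e^{-6L}),\qquad
c_j=a_{\rm I}\frac{e^{L(z_j-H-4)}}{1+\nu(z)}+O(e^{-4L}).\tag{3.2}
$$

*If also $\max_jz_j\le H+4$, then $g_0=O(1)$ and*

$$
\Big|\frac{g_j-g_0}{L}-G_j(z)\Big|\le\Delta+O(1/L),\qquad
g_3-g_0=4\varphi+O(\varphi^2+\nu+e^{-4L}).\tag{3.3}
$$

*Proof.* Every row has an entry of cost zero, and $\operatorname{osc}v\le2ZL+W$. An entry of cost $B$ therefore carries mass at most $e^{-(2Z+6)L}$. Up to such errors, row II sends all its mass to column 3, and row III sends it $2s/(1+e^{-w})=s+\varphi(w)$. The light rows have total mass $O(e^{-4L})$. This proves (3.2).

Now let $\max_jz_j\le H+4$. Column 0 receives the largest share of row I, so $c_0$ is bounded below and $g_0=O(1)$. The second estimate in (3.3) follows from (3.2) and $c_0=1-c_1-c_2-c_3$.

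Row I gives $L^{-1}\log(P_{{\rm I}j}/b_j)=z_j-H+1+O(1/L)$. A light row $i$ with parameter $\xi$ gives

$$
L^{-1}\log(P_{ij}/b_j)=1-\xi-d_j+O(1/L),\qquad
Ld_j=\max_l(v_l-\bar C_{il})-(v_j-\bar C_{ij}).
$$

For row $(1,\xi)$,

$$
d_1=\max\{0,-z_1-\tfrac\xi\Lambda,\ z_2-z_1-\tfrac\xi\lambda\},\qquad
d_2\ge\max\{0,-z_2,\ z_1-z_2\}\ge\Phi_2,
$$

where we used $\lambda\le\Lambda\le1$. For row $(2,\xi)$,

$$
d_2=\max\{0,-z_2-\tfrac\xi\lambda,\ z_1-z_2-\tfrac\xi\lambda\},\qquad
d_1\ge\max\{0,-z_1,\ z_2-z_1\}\ge\Phi_1 .
$$

The inequality $\xi+(x-\xi/\lambda)_+\ge\lambda x$, and its analogue for $\Lambda$, show that $\xi+d_j\ge\Phi_j$ in every light row. In row $(j,\xi)$ we have $d_j=0$ as soon as $\xi\ge\Phi_j$. Since $\Phi_j\le2Z$, the largest value of $1-\xi-d_j$ lies in $[1-\Phi_j-\Delta,\,1-\Phi_j]$.

Entries of cost $B$ give $L^{-1}\log(P_{ij}/b_j)\le-2Z-1$, which is smaller. Summing over the bounded number of rows proves the first estimate in (3.3). ∎

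### 3.3. Forced restarts

Let $w_k$ be the $w$-coordinate of the iterate $x_k$.

**Proposition 3.3.** *There are constants $s_0,\Gamma_0>0$ such that the following holds for $s\le s_0$ and every safeguarded momentum method with constants $(q,h,r,\sigma)$. If $\varphi(w_i)\ge e^{-L}$ for all $i\le k$, then $x_k$ belongs to a run with at most $T$ trials, and*

$$
0<w_k-w_{k+1}\le\Gamma_0\varphi(w_k),\tag{3.4}
$$

$$
f(\mathcal S(x_k))-f^\star\ge\tfrac13w_k\varphi(w_k),\qquad
\|c(x_k)-b\|_1\ge\varphi(w_k).\tag{3.5}
$$

*Proof.* Consider a run starting with $z^0\in\mathcal R$, $0<w^0\le W$, and $\varphi_0:=\varphi(w^0)\ge e^{-L}$. Since $\varphi_0\le s\min\{1,w^0/2\}$, small $s$ forces large $L$. In this proof, $o(1)$ tends to zero with $s$, uniformly in the other parameters. Let $\bar z^t$ solve (3.1) from $z^0$ with the coefficients of this run, and take $\tau$ from Lemma 3.1.

*Tracking the model.* We claim that every trial $x^{t+1}$ formed with $t\le\tau$ satisfies

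$$
x^{t+1}\in\mathcal B,\qquad \|z^{t+1}-\bar z^{t+1}\|_\infty\le\delta/4,\qquad
w^{t+1}-w^t=-4\varphi_0(V_t+o(1)),\tag{3.6}
$$

and that $\nu(z^{t+1})=O(\varphi_0^2)$ if the trial is accepted. Initially $\nu(z^0)\le2e^{-4L}=O(\varphi_0^2)$.

Suppose the claim holds for the earlier trials. At $x^0,\dots,x^t$ we then have $\nu<1$, so $\max_jz_j<H+4$. Since $\varphi$ is $s$-Lipschitz, we also have $\varphi=\varphi_0(1+o(1))$ there. By (3.3), the $z$-direction at these points is within $2\Delta$ of $G$, and the $w$-direction is $4\varphi_0(1+o(1))$. Property (P) and the linearity of (2.3) give the two estimates in (3.6). They imply $0<w^{t+1}<w^t$, so the trial lies in $\mathcal B$.

Set $\tilde f=f-a_{\rm I}\log(1+\nu)$. By (3.2), on $\mathcal B$,

$$
\partial_w\tilde f=\varphi(w)+O(e^{-6L}),\qquad \partial_{v_j}\tilde f=O(e^{-4L})\quad(j=1,2).
$$

Thus $|\tilde f(x^{t+1})-\tilde f(x^0)|=O(\varphi_0^2+Le^{-4L})=O(\varphi_0^2)$. If the trial is accepted, (T1) gives $f(x^{t+1})\le f(x^0)$, and hence $\nu(z^{t+1})=O(\varphi_0^2)$. The induction has at most $T$ steps, so its constants are uniform.

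*No early restart.* Let $t+1<\tau$. Then $z^t$ and $z^{t+1}$ have coordinates at most $H+1$, so $c_1+c_2=O(e^{-3L})$ at both points. The light columns contribute $O(Le^{-3L})=o(\varphi_0^2)$ to each side of (T2). The heavy columns have residuals $\pm\varphi_0(1+o(1))$. Therefore

$$
\langle\nabla f(x^{t+1}),x^{t+1}-x^t\rangle=-(4V_t+o(1))\varphi_0^2,\qquad
\operatorname{KL}(b\|c(x^t))=(2+o(1))\varphi_0^2 .
$$

Since $V_t\ge\sigma$, the trial is accepted.

*The restart.* An accepted trial has $\max_jz_j<H+4$. By Lemma 3.1(2) and (3.6), either $x^\tau$ or $x^{\tau+1}$ is rejected. The next run starts at $\mathcal S(x^{\tau-1})$ or $\mathcal S(x^\tau)$. By Lemma 3.1(3) and (P), its $z$-coordinate is within $\delta/4$ of $\mathcal R'$, so it lies in $\mathcal R$. The restart lowers $w$ by $4\varphi_0(1+o(1))$. Induction over runs proves the bound on their length and (3.4).

*The error.* The point $\mathcal S(x_k)$ lies in $\mathcal B$ and has $w$-coordinate $w'=w_k(1-o(1))$. Move this coordinate to zero while keeping $z$ fixed. By (3.2) and the concavity of $\varphi$ on $[0,\infty)$,

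$$
f(\mathcal S(x_k))-f^\star\ge\int_0^{w'}\big(\varphi(w)-O(e^{-6L})\big)\,dw\ge\big(\tfrac12-o(1)\big)w_k\varphi(w_k).
$$

Finally, $\|c(x_k)-b\|_1\ge2(c_3-b_3)\ge\varphi(w_k)$. ∎

## 4. Worst-case convergence

In Theorems 4.1 and 4.3, the constants depend only on $(q,h,r,\sigma)$. A single problem serves all methods with those constants.

### 4.1. The global sublinear rate

**Theorem 4.1 (Lower bound).** *There is a constant $\Gamma$ with the following property. Let $R\ge\Gamma$, and let $K$ be an integer with $R\le K\le e^{R/\Gamma}$. There is a problem with four columns, at most $\Gamma$ rows, $0\le\bar C_{ij}\le R$, and all marginal entries at least $K^{-\Gamma}$, on which every safeguarded momentum method started at $x_0=0$ satisfies*

$$
f(x_k)-f^\star\ge f(\mathcal S(x_k))-f^\star\ge\frac{R^2}{\Gamma K},\qquad
\|c(x_k)-b\|_1\ge\frac{R}{\Gamma K}\qquad(0\le k\le K).
$$

*The same inequalities hold on a problem with uniform marginals, $n=m\le K^\Gamma$, and $0\le\bar C_{ij}\le R$.*

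*Proof.* Let $\hat v$ be the initial point of Section 3.2. Replacing $\bar C_{ij}$ by $\bar C_{ij}-\hat v_j+\max_l\hat v_l$ translates the potentials and moves this point to zero. The new costs are nonnegative and $O(L+W)$.

For a large constant $\Gamma_1$, set

$$
W=R/\Gamma_1,\qquad \bar s=\min\Big\{s_0,\frac1{2\Gamma_0}\Big\}\frac WK,\qquad L=\log(6/\bar s),
$$

and take any $s\in[\bar s/2,\bar s]$. If $\Gamma$ is large enough, then $W\ge2$ and $L\le\log K+O(1)\le W$. The costs are therefore at most $R$, and the marginal entries are at least $K^{-\Gamma}$.

For $w\ge W/2$ we have $s\ge\varphi(w)\ge s/3\ge e^{-L}$. Induction using (3.4) gives $w_k\ge W-\Gamma_0sk\ge W/2$ for $k\le K$. Now (2.1) and (3.5) give the stated inequalities.

For uniform marginals, we use the standard splitting of rows and columns, as in [8, Lemma 4.5]. Let $n$ be the least even integer above $e^{(2Z+6)L}$. Choose $s,b_1,b_2,a_\xi$ to be multiples of $1/n$ within their permitted intervals. Split row $i$ into $na_i$ equal copies. Split column $j$ into $nb_j$ equal copies, adding $\log(nb_j)$ to its costs.

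On potentials that are constant across copies, splitting preserves $g$, the gap, the marginal error, and the quantities in (T1) and (T2). The iterates are such potentials, so the same proof applies. The costs remain $O(L+W)$. ∎

The matching upper bound needs only sufficient decrease. Its proof adapts the usual analysis of Sinkhorn [6].

**Theorem 4.2 (Upper bound).** *Let $R\ge1$, $0\le\bar C_{ij}\le R$, $m\le e^R$, and $x_0=0$. Every safeguarded momentum method using the test (2.4) satisfies*

$$
f(x_k)-f^\star\le\frac{8R^2}{\sigma k},\qquad
\min_{i<2k}\|c(x_i)-b\|_1\le\frac{4R}{\sigma k}\qquad(k\ge1).
$$

*Sinkhorn satisfies the same bounds with $\sigma=1$.*

*Proof.* Fix $v$, and put $E=f(v)-f^\star$ and $d=\operatorname{KL}(b\|c(v))$. The full dual

$$
F(u,v)=\sum_{i,j}e^{u_i+v_j-\bar C_{ij}}-\langle a,u\rangle-\langle b,v\rangle
$$

has gap $E$ at $(u(v),v)$ and gap $E-d$ at $(u(v),\mathcal S(v))$. The plan at the latter point has column sums $b$. It differs from $P(v)$ by $\|c(v)-b\|_1$ in the entrywise $\ell_1$ norm. By Pinsker's inequality, its row sums $a^+$ satisfy $\|a^+-a\|_1\le\sqrt{2d}$. Convexity and (2.2) give

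$$
E-d\le\langle a^+-a,u(v)-u(x^\star)\rangle\le R\sqrt{2d}.
$$

Hence $d\ge E^2/(8R^2)$ whenever $E\le4R^2$.

Since $f(0)\le\log m$ and $f^\star\ge-R$, the initial gap is at most $2R$. By (2.1) and (2.4), every iteration lowers $f$ by at least $\sigma d$. The gaps therefore satisfy $E_{k+1}\le E_k-\sigma E_k^2/(8R^2)$, which gives the first bound. Summing the decrease over $k\le i<2k$ and applying Pinsker's inequality gives the second. ∎

Thus the worst-case gap of Acc-Sinkhorn is $\Theta(R^2/k)$ in the stated range.

Taking $R=\Gamma\log K$ also excludes every bound $A/k^{1+\eta}$ with $\eta>0$ and $A$ polynomial in $R$, $n$, $m$, and the logarithms of the inverse marginals. For uniform marginals, it excludes $A$ polynomial in $R$ and $\log n$.

### 4.2. The linear rate

The next result compares the methods with Sinkhorn on the same problem.

**Theorem 4.3 (Bounded speedup).** *There are $\mu_0,\Gamma>0$ such that, for all $0<\mu\le\mu_0$, $K\ge1$, and $\eta>0$, there is a four-column problem with $\mu_\star\in[\mu/2,2\mu]$ and $E_0:=f(0)-f^\star\in(0,\eta]$ with the following property. For every safeguarded momentum method started at zero and all $k\le K$,*

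$$
f(x_k)-f^\star\ge\tfrac17(1-\Gamma\mu_\star)^kE_0,
\qquad\text{whereas}\qquad
f(\mathcal S^k(0))-f^\star\le7(1-\mu_\star)^kE_0 .
$$

*Proof.* We work in the coordinates of Section 3.2 and translate the initial point to zero at the end. Fix $s=\mu/2$ and $W\le1$ with $sW^2\le\eta$. In this proof, $o(1)$ refers to $L\to\infty$ with $s,W,K$ fixed. On $[0,1]$ we have $0.46sw\le\varphi(w)\le sw/2$.

*The momentum method.* For large $L$, induction using Proposition 3.3 gives $w_k\ge(1-\Gamma_0s/2)^kW$ for $k\le K$. Hence

$$
f(x_k)-f^\star\ge\tfrac17sW^2(1-\Gamma_0s)^k.\tag{4.1}
$$

*The solution.* At any potential with $c_1+c_2=o(1)$, the three heavy rows give

$$
c_3-c_0=\big(\tfrac12-s\big)\Big(\tanh\frac{w+B}2+\tanh\frac{w-B}2\Big)+2\varphi(w)+o(1).\tag{4.2}
$$

The sum of hyperbolic tangents has the sign of $w$, and it tends to zero for bounded $w$. At the solution, $c_3-c_0=o(1)$, so $w^\star\to0$.

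At the solution we also have $\operatorname{diag}(b)^{-1}\nabla^2f=I-Q$, where $Q$ is the stochastic matrix

$$
Q_{jl}=\sum_i\frac{P_{ij}}{b_j}\frac{P_{il}}{a_i}.
$$

Both factors are at most one. Let $l\in\{1,2\}$. For light rows with $\xi>1$, the first factor is at most $a_i/b_j\to0$. No row has $\xi=1$, because $\Delta$ is irrational. For all remaining rows, the second factor is at most $b_l/a_i\to0$.

Thus columns 1 and 2 of $Q$ tend to zero. Since $w^\star\to0$, both $Q_{03}$ and $Q_{30}$ tend to $s$. The eigenvalues of $Q$ tend to $1,\,1-2s,\,0,\,0$, and so $\mu_\star\to2s=\mu$.

*Sinkhorn.* Let $v^k$ be the Sinkhorn iterates, with $w$-coordinates $\tilde w_k$. Because $\mathcal S$ preserves order and commutes with constants, $\max_jg_j(v^k)$ is nonincreasing. It is initially at most $L+O(1)$, so $c_1+c_2=O(e^{-4L})$ throughout. By (4.2),

$$
\tilde w_{k+1}=\tilde w_k-2\operatorname{artanh}(2\varphi(\tilde w_k))+o(1).
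$$

For small $\mu_0$ and large $L$, this gives $0<\tilde w_k\le(1-1.8s)^kW$ for $k\le K$. By (2.2), $\operatorname{osc}(v^k-x^\star)=O(L)$. Convexity yields

$$
f(v^k)-f^\star\le\langle\nabla f(v^k),v^k-x^\star\rangle
=\tilde w_k\varphi(\tilde w_k)+o(1)\le sW^2(1-3s)^k.\tag{4.3}
$$

At $k=0$, (4.1) and (4.3) give $sW^2/7\le E_0\le sW^2$. Both claims follow once $s\le\mu_\star\le3s$. ∎

The problem depends on $K$, so the theorem concerns uniform estimates rather than the asymptotic rate on one problem.

**Remark 4.4 (Known curvature).** Acc-Sinkhorn with a fixed $\alpha\le\sqrt2$ satisfies (M1)–(M3), with an absolute $r$, while $t+1\le1/\alpha$. Runs on the hard instance have at most $T$ trials. Both lower bounds therefore hold for every fixed $\alpha\le1/(T+1)$. For small $\mu_0$, Theorem 4.3 thus covers the choice $\alpha=\sqrt{2\mu_\star}$, which is locally accelerated without restarts [4, Theorem 4.2].

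### 4.3. Restarts per stage

The $O(k^{-2})$ estimate in [4, Theorem 4.3] assumes a bound on the restarts per stage. This assumption fails on much simpler problems.

**Proposition 4.5.** *Let $m=2$ and $\mu_\star<1/2$. If the Acc-Sinkhorn iterates satisfy $x_k\ne x^\star$ for all $k$, then stage $\ell$ has $\Omega(2^{\ell/2})$ restarts as $\ell\to\infty$. The constant depends on the problem and the initial point.*

*Proof.* Identify $x_k-x^\star$ with a scalar $e_k$. By [4, Theorem 4.1], $e_k\to0$. Since $f(x_k)$ decreases and the minimum is nondegenerate, $|e_{k+1}/e_k|\le1+o(1)$. For two consecutive accepted steps in one stage, the formulas in Lemma 2.2 give

$$
e_{k+1}=(2-3\mu_\star+o(1))e_k-(1-\mu_\star+o(1))e_{k-1}.
$$

Suppose the stages contain arbitrarily long blocks of accepted steps. A diagonal limit of the ratios $e_{k+1}/e_k$ gives an infinite sequence $\rho_t\in[-1,1]$ with

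$$
\rho_t\rho_{t+1}=(2-3\mu_\star)\rho_t-(1-\mu_\star).
$$

No term is zero. A negative term would give $\rho_{t+1}\ge3-4\mu_\star>1$, so all terms are positive. Then

$$
\rho_{t+1}-\rho_t\le2-3\mu_\star-2\sqrt{1-\mu_\star}\le-\mu_\star
$$

for every $t$, which is impossible. The blocks therefore have bounded length, while $M_\ell=\Theta(2^{\ell/2})$. ∎

Exact termination is exceptional. For each finite sequence of test outcomes, $e_k$ is analytic in $e_0$. Its derivative at zero is a polynomial in $\mu_\star$ with constant term one. Outside a countable set of values of $\mu_\star$, only countably many initial points can therefore reach $x^\star$.

## 5. Conclusion

For large $R$, $m\le e^R$, and $R\le k\le e^{R/\Gamma}$, the worst-case rate of Acc-Sinkhorn is exactly what its descent test alone guarantees. Changing the coefficients or the test within Definition 2.1 cannot improve the order.

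The constants come partly from compactness and are not explicit, and the examples do not predict behavior on typical data. They leave room for accelerated bounds whose constants grow like a power of the inverse smallest marginal. They also do not cover methods that clip the direction, retain momentum after a rejection, or test the trial only after a further Sinkhorn step.

## Appendix A. The return lemma

We show that the relative motion of the two particles is damped, and that a bounce can multiply their speed by any prescribed factor. We then follow a complete run.

Write $D_t=z_1^t-z_2^t$ and $Y_t=p_1^t-p_2^t$. Since $z_j+\Phi_j(z)\le\max\{0,z_1,z_2\}$, we have $G=\mathbf 1-\Phi$ whenever $\max_jz_j\le H$. If $z_1\ge0$, then

$$
\Phi_1=\lambda(z_2-z_1)_+,\qquad\Phi_2=\lambda(z_1-z_2)_+.\tag{A.1}
$$

Let $\Omega=\{z:z_1\ge0,\ \max_jz_j\le H\}$, and define

$$
A(\lambda)=\begin{pmatrix}1-(q+h)\lambda&1\\-h\lambda&1\end{pmatrix}.
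$$

Its determinant is $1-q\lambda$, and its discriminant is $\lambda((q+h)^2\lambda-4h)$. For $0<\lambda\le\Lambda$, its eigenvalues are therefore nonreal and have modulus in $(0,1)$.

### A.1. Damping of the difference

**Lemma A.1.** *For $0<\lambda\le\Lambda$, there are $\Gamma_\lambda$ and $\rho<1$ such that, along (3.1), if $z^i\in\Omega$ for $j\le i<t$, then*

$$
|D_t|+|Y_{t-1}|\le\Gamma_\lambda\rho^{t-j}\big(|D_j|+|Y_{j-1}|\big).
$$

*Proof.* On $\Omega$ we have $G_1-G_2=\lambda(z_1-z_2)$. The map $(D_i,Y_{i-1})\mapsto(D_{i+1},Y_i)$ thus has matrix

$$
A_i=\begin{pmatrix}1-(q+h_i)\lambda&\theta_i\\-h_i\lambda&\theta_i\end{pmatrix}
=A(\lambda)+O\Big(1-\theta_i+\frac1{i+1}\Big).
$$

Choose a norm in which $\|A(\lambda)\|=\rho_0<1$. By (M3), the perturbations sum to $O(1)$ over every interval $[i,2i]$. Over $[j,t)$ they sum to $O(1+\log(1+t-j))$. The product of the matrices has norm at most $\rho_0^{t-j}$ times a fixed polynomial in $t-j$. Take any $\rho\in(\rho_0,1)$. ∎

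### A.2. Gain at the floor

Omitting gravity and the ceiling gives the homogeneous system

$$
p^t=\theta_t\big(p^{t-1}+h\Phi(z^t)\big),\qquad z^{t+1}=z^t+q\Phi(z^t)+p^t,\tag{A.2}
$$

which we consider with data

$$
p^{-1}=-\mathbf 1,\qquad z^0=-\zeta\mathbf 1,\qquad \zeta,\theta_t\in[0,1],\qquad\prod_{t\ge0}\theta_t\ge1/r.\tag{A.3}
$$

**Lemma A.2 (Bounce).** *For every $J$, there are $\lambda\in(0,\Lambda]$, an integer $N\ge1$, and $\kappa_0>0$ such that every solution of (A.2)–(A.3) has $z_1^N\ge\kappa_0$ and $p_1^N,p_2^N\ge J$.*

*Proof.* We first take $\lambda=0$. Then $p_2^t<0$ for all $t$.

Suppose $z_1^t\le0$ forever. The nonzero vector $(z_1^t,p_1^{t-1})$ then evolves by invertible matrices converging to $A(\Lambda)$. A limit point $e$ of its normalizations satisfies $(A(\Lambda)^je)_1\le0$ for all $j\ge0$. This sequence is not identically zero. It therefore has the form $\kappa\rho^j\cos(j\vartheta+\vartheta_0)$, with $\kappa,\rho>0$ and $0<\vartheta<\pi$. Such a sequence takes positive values, a contradiction.

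At the first $t$ with $z_1^t>0$, we have $p_1^{t-1}=z_1^t-(1-q\Lambda)z_1^{t-1}>0$, and hence $p_1^t>0$. Since $\Phi\ge0$, both inequalities persist. The data (A.3) form a compact set in the product topology, covered by the increasing open sets $\{z_1^t>0,\ p_1^t>0\}$. One index $N_0$ therefore works for all data.

By uniform continuity in $\lambda$, there is $\kappa_0>0$ such that, for all small $\lambda$ and all data,

$$
z_1^{N_0}\ge\kappa_0,\qquad p_1^{N_0}>0,\qquad Y_{N_0}\ge\kappa_0,
$$

and the state at $N_0$ is bounded. Afterwards $z_1^t$ increases, so (A.1) applies.

Put $\omega=\sqrt{h\lambda}$, $X_t=\omega D_t$, and $\Sigma_t=p_1^t+p_2^t$. For $t\ge N_0$,

$$
\begin{aligned}
X_{t+1}&=(1-q\lambda)X_t+\omega Y_t,\\
Y_{t+1}&=\theta_{t+1}(Y_t-\omega X_{t+1}),\\
\Sigma_{t+1}&=\theta_{t+1}(\Sigma_t+\omega|X_{t+1}|).
\end{aligned}
$$

In the rest of this proof, constants are independent of $\lambda$. Set $N=N_0+\lceil\omega^{-2}\rceil$. The update of $(X,Y)$ is a rotation up to $O(\omega^2)$, followed by $\operatorname{diag}(1,\theta_{t+1})$. It multiplies the Euclidean norm by a factor between $\theta_{t+1}(1-O(\omega^2))$ and $1+O(\omega^2)$. Hence $X_t^2+Y_t^2$ is bounded above and below by positive constants for $N_0\le t\le N$.

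On this interval,

$$
X_{t+1}Y_{t+1}-X_tY_t=\omega(Y_t^2-X_t^2)+O(\omega^2+1-\theta_{t+1}).
$$

Summing gives $\sum(Y_t^2-X_t^2)=O(\omega^{-1})$. Since $\sum(X_t^2+Y_t^2)$ is of order $\omega^{-2}$, so is $\sum X_t^2$ for small $\omega$. As $X_t$ is bounded, $\sum|X_t|$ is also of order $\omega^{-2}$. Therefore

$$
\Sigma_N\ge\frac\omega r\sum_{t=N_0+1}^N|X_t|-|\Sigma_{N_0}|\longrightarrow\infty\qquad(\lambda\to0),
$$

uniformly in the data. Since $Y_N$ is bounded, both momenta exceed $J$ for small $\lambda$. ∎

### A.3. From one bounce to a full run

*Proof of Lemma 3.1.* Set

$$
\kappa=\frac{\sigma}{4r\sqrt{3\beta}},\qquad J=1+r\Big(6\beta+\frac4{\kappa^2}\Big),
$$

and take $\lambda,N$ from Lemma A.2. We next choose $\delta$, and finally take $H$ large. Constants below are independent of $\delta$ and $H$.

*The fall.* While the trajectory stays in $\Omega$, Lemma A.1 gives $\sum_t\|\Phi(z^t)\|_\infty=O(\delta)$. Hence

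$$
z^{t+1}-z^t=-V_t\mathbf 1+O(\delta),\qquad p^t=-(V_t-q)\mathbf 1+O(\delta).
$$

Fix $\delta<1$ so that the first error is at most $\sigma/2$. Each coordinate then falls by between $V_t/2$ and $3V_t/2$ at step $t$.

Let $t_1$ be the first index with $z_1^{t_1}<0$, and put $V=V_{t_1-1}$. Since $H/2\le z_1^0\le H$, (2.5) gives $\beta t_1^2\ge H/3$ and $t_1=O(\sqrt H)$. It follows that

$$
\kappa\sqrt H\le t_1=O(\sqrt H),\qquad \kappa\sqrt H\le V=O(\sqrt H).
$$

Moreover, $p^{t_1-1}=-V\mathbf 1+O(1)$ and $z^{t_1}=-\zeta V\mathbf 1+O(1)$ for some $\zeta\in[0,1]$.

*The bounce.* Put $t_2=t_1+N$. On $[t_1,t_2]$ the state is $O(\sqrt H)$, so the ceiling is inactive. By (M3), $\theta_{t_1}\cdots\theta_{t_2}\ge1/r$ for large $H$.

Divide the state by $V$. Since $\Phi$ is positively homogeneous, the result satisfies (A.2)–(A.3) up to errors $O(H^{-1/2})$. These come from gravity, (M2), and the initial data. Since $\Phi$ is Lipschitz and $N$ is fixed, Lemma A.2 gives, for large $H$,

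$$
z_1^{t_2}>0,\qquad p_j^{t_2}\ge(J-1)\kappa\sqrt H\quad(j=1,2).
$$

*The rise.* Let $t_2\le t\le t_2+\kappa\sqrt H$, and suppose $\max_jz_j^i\le H+5$ for $t_2\le i\le t$. Then $G_j(z^i)\le6$. For large $H$, (M2) and (M3) give $0\le h_i\le\beta$. Since $t\le2t_2$, another application of (M3) gives

$$
p_j^t\ge\frac{(J-1)\kappa\sqrt H}{r}-6\beta\kappa\sqrt H=\frac{4\sqrt H}\kappa,
\qquad
z_j^{t+1}-z_j^t\ge p_j^t-6q\ge\frac{3\sqrt H}\kappa.\tag{A.4}
$$

Thus there is a first $\tau>t_2$ with $\max_jz_j^\tau>H$, and $\tau\le t_2+\kappa\sqrt H=O(\sqrt H)$. This proves (1) and supplies $T$. If $\max_jz_j^\tau\le H+5$, then (A.4) also applies at $t=\tau$, which proves (2).

*The return.* For $t_2\le t<\tau$, the trajectory lies in $\Omega$. Lemma A.1 gives

$$
|D_t|=O\big(\sqrt H\rho^{t-t_2}\big)\qquad(t_2\le t\le\tau).
$$

The upward forces $\Phi(z^t)$ therefore sum to $O(\sqrt H)$, so every step of the rise has length $O(\sqrt H)$. The rise covers a distance $H-O(\sqrt H)$, and hence lasts at least a constant times $\sqrt H$ steps.

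For large $H$ and $t\in\{\tau-1,\tau\}$, we obtain $|D_t|\le\delta/2$ and $z^t=H\mathbf 1+O(\sqrt H)$. At these points,

$$
z_j-G_j(z)=\min\{z_j+\Phi_j(z)-1,\ H-1\}\in[2H/3,H-1].
$$

By (A.1), the two coordinates differ by at most $(1-\lambda)|D_t|\le\delta/2$. This proves (3). ∎
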